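# Local minima of the empirical risk beyond Gaussian data: An exact Kac–Rice formula and universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study empirical risk minimization over $\Theta\in\mathbb R^{d\times k}$ from $n\asymp d$ samples, for a smooth Lipschitz loss, possibly non-convex, that depends on the covariates through $\Theta^\top x$. Existing Kac–Rice counts of its critical points require Gaussian covariates. We determine the exponential growth rate of the expected number of approximate critical points for every non-degenerate sub-Gaussian data distribution, with matching upper and lower bounds. The coordinates may be dependent or discrete, and the labels may depend on them arbitrarily. The main tool is a local limit theorem, sharp at exponential scale, for sums of $n$ sub-Gaussian vectors in dimension proportional to $n$.

As consequences, we prove that the Gaussian rate function is universal for independent coordinates and delocalized parameters, answering a question of Asgari, Montanari and Saeed. We also obtain a large deviation principle for strongly convex problems, and sharp asymptotics for all stable local minima of non-convex problems with non-Gaussian data.

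## 1 Introduction

When the sample size is comparable to the number of parameters, the empirical risk is far from its expectation, and its local minima need their own theory. The Kac–Rice formula is well suited to this task because it sees all local minima at once. Asgari, Montanari and Saeed [AMS25] used it to bound the expected number of minima with prescribed statistics, and deduced sharp asymptotics from the bound.

Their argument uses Gaussian covariates throughout: to compute the density of the gradient, to condition the Hessian, and to reduce $\Theta$ to a Gram matrix. They leave open the extension to other distributions, beginning with i.i.d. entries, and identify the unknown density of the gradient as the obstacle.

This paper removes that obstacle, and goes well beyond independent entries. We show that one formula gives the growth rate for all non-degenerate sub-Gaussian data.

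### 1.1 Setting

We observe $n$ i.i.d. samples $Z_i=(x_i,y_i)\in\mathbb R^d\times\mathbb R^q$ with law $P=P_n$, and study
$$
\hat R_n(\Theta)=\frac1n\sum_{i=1}^n\ell(\Theta^\top x_i,y_i)+\operatorname{reg}(\Theta),\qquad \operatorname{reg}(\Theta)=\frac1d\sum_{i\le d,\,j\le k}\rho(\sqrt d\,\Theta_{ij}).
$$
We identify $\mathbb R^{d\times k}$ with $\mathbb R^p$, where $p=dk$. Subtracting $\ell(0,y)$ from the loss changes no derivative, and we do so whenever we take its expectation.

**Example 1 (Losses).** The results cover logistic and multinomial regression, and robust regression with the Tukey or Cauchy loss. They also cover two-layer networks with $k$ hidden neurons, fixed second layer and cross-entropy loss, if the activation has three bounded derivatives.

**Example 2 (Data).** The vector $x$ may be:

- a well-conditioned linear image of independent standardized sub-Gaussian variables;
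- a Lipschitz image of a Gaussian vector, with bounded mean and covariance bounded below, as in random features models;
- any sub-Gaussian vector plus a small independent isotropic Gaussian noise;
- any mixture of such laws with common constants.

The label need not follow a multi-index model.

### 1.2 Summary of approach and results: Counting by changing the data distribution

For a law $Q$ of one sample, let $R_Q$ be the population risk under $Q$, and let $C_Q$ be the second moment matrix of the per-sample loss gradient. Informally, up to a factor $e^{o(n)}$,
$$
\mathbb E\,\#\{\text{critical points}\}\approx\int\sup_{Q:\ \nabla R_Q(\Theta)=0}\ e^{-n\,\mathrm{KL}(Q\|P)}\ \frac{\exp\big(\mathbb E_{Q^{\otimes n}}\log|\det\nabla^2\hat R_n(\Theta)|\big)}{\det\big(2\pi C_Q(\Theta)/n\big)^{1/2}}\ d\Theta. \tag{1}
$$
In fixed dimension the divergence alone selects $Q$, and (1) is the classical saddlepoint approximation for M-estimators. For $d\asymp n$ the two determinants are exponential in $n$, so they enter the optimization.

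The proof has three steps. First, we replace the Kac–Rice identity by a deterministic comparison between counts and volumes, which needs no density. Second, we split any sub-Gaussian law into at most $\log n$ pieces, on which quadratic forms concentrate on average. Third, we use this decomposition to compute the probability that the gradient is small.

**Summary of main results:**

1. Formula (1) holds, also under constraints on $\Theta$, on the fitted values and on the Hessian spectrum (Theorem 1).
2. For strongly convex risks, it gives a large deviation principle for the minimizer (Corollary 1).
3. For independent coordinates and delocalized parameters, the rate equals the Gaussian one (Theorem 2).
4. For $k=1$ and general isotropic data, every stable local minimum is described by a critical point of an explicit deterministic function (Theorem 3). In non-convex robust regression, this gives the Gaussian error equations with neither independence nor delocalization (Proposition 2).

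### 1.3 Related work

Kac–Rice counts for empirical risks began with [MBB20]. They were developed in [AMS25], extended to correlated Gaussian data in [TM25], and applied to phase retrieval in [MBB26]. Montanari and Saeed [MS26] proved rate trivialization for non-convex losses with $k=1$. All these papers assume Gaussian covariates. Universality of annealed complexity has been studied for spherical spin glasses, whose energy is linear in independent couplings [CLS26, Kim26].

Universality theorems for empirical risk minimization [HL22, MS22] concern the global minimum. So does the proof of the non-convex replica formula for Gaussian data [V+25]. For convex losses, a non-Gaussian min–max characterization of the form in Theorem 3 was derived conditionally in [YLTL26].

For saddlepoint approximations in fixed dimension, see [Dan54, FH82, AFR00]. Katsevich [Kat25] obtains vanishing relative error when $d^2/n\to0$. We need less precision, but at $d\asymp n$ and without densities.

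Several ideas in the proof are borrowed. Approximate critical points are central in [HS23]. Lemma 2 is an energy increment argument, as in [FK99]. Lemma 5 uses the Gaussian shift from the proof of the dual Sudakov inequality [LT91]. Gradients of low complexity come from nonlinear large deviations [CD16, Eld18], and the transport step in Lemma 6 follows [Aug21]. The entropy identity behind Theorem 3 is due to [AMS25], and its use for non-convex losses to [MS26].

### Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_1$ for the nuclear norm. The product $u\cdot v$ is bilinear, also for complex vectors. The ball of radius $\sigma$ in $\mathbb R^p$ has volume $|\mathsf B_\sigma|$. Derivatives of $\ell$ are taken in its first argument. Constants $C,c$ depend only on $k,q,\alpha$ and the constant $K$ below.

We use the bounded Lipschitz distance $d_{\rm BL}$. For laws on $\mathbb R$ we use
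$$
d_{\rm S}(\mu,\mu')=\sum_{j\ge1}2^{-j}\Big|\int\frac{(\mu-\mu')(dt)}{t-z_j}\Big|,\qquad z_j=i(1+1/j),
$$
which metrizes weak convergence. Between the spectral distributions of symmetric $p\times p$ matrices $H,H'$, it is at most $\min\{\|H-H'\|_1,\ \pi\operatorname{rank}(H-H')\}/p$.

## 2 Main results I: General data distributions

### 2.1 Definitions

**States.** A *state* is a triple $\omega=(\Theta,\nu,\mu)$, where $\nu$ is a law on $\mathbb R^{k+q}$ and $\mu$ is a law on $\mathbb R$. The distance between states is $\|\Theta-\Theta'\|+d_{\rm BL}(\nu,\nu')+d_{\rm S}(\mu,\mu')$. We write $\mathcal D^\varepsilon$ for the open $\varepsilon$-neighborhood of a set $\mathcal D$ of states.

The empirical state is $\hat\omega(\Theta)=(\Theta,\hat\nu,\hat\mu)$. Here $\hat\nu$ is the empirical law of $(\Theta^\top x_i,y_i)$, and $\hat\mu$ is the spectral distribution of $\nabla^2\hat R_n(\Theta)$.

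**The count.** Let $N_\varepsilon(\mathcal D)$ be the largest number of points $\Theta$, pairwise more than $\varepsilon^{2/3}$ apart, such that
$$
\|\nabla\hat R_n(\Theta)\|<\varepsilon,\qquad\hat\omega(\Theta)\in\mathcal D^\varepsilon .
$$
To study local minima, one requires in $\mathcal D$ that $\mu$ be supported on $[0,\infty)$.

**The rate.** Let $\xi=x\,\nabla\ell(\Theta^\top x,y)^\top\in\mathbb R^p$. For $\mathrm{KL}(Q\|P)<\infty$, put
$$
\nabla R_Q(\Theta)=\mathbb E_Q\xi+\nabla\operatorname{reg}(\Theta),\qquad C_Q=\mathbb E_Q\,\xi\xi^\top,\qquad\omega_Q(\Theta)=(\Theta,\nu_Q,\mu_Q).
$$
Here $\nu_Q$ and $\mu_Q$ are the expectations of $\hat\nu$ and $\hat\mu$ when the samples are i.i.d. from $Q$. Let $\mathcal Q_\delta(\Theta)$ be the set of such $Q$ with $\|\nabla R_Q(\Theta)\|<\delta$ and $\omega_Q(\Theta)\in\mathcal D^\delta$. Define
$$
\Phi_\delta(\Theta,Q)=\mathrm{KL}(Q\|P)+\frac1{2n}\log\det(C_Q+\delta)-\frac pn\int\log(|t|+\delta)\,\mu_Q(dt),
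$$
$$
\mathrm{KR}_\delta(\mathcal D)=\Big(\frac n{2\pi}\Big)^{p/2}\int\sup_{Q\in\mathcal Q_\delta(\Theta)}e^{-n\Phi_\delta(\Theta,Q)}\,d\Theta .
$$
An empty supremum is zero. The integrand is lower semicontinuous, hence measurable.

### 2.2 General assumptions

Fix a constant $K\ge2$.

**Assumption 1 (Regime).** We have $n/d\to\alpha\in(0,\infty)$, with $k,q,\ell,\rho$ fixed.

**Assumption 2 (Loss and regularizer).** The functions $\nabla\ell$, $\nabla^2\ell$ and $\rho''$ are bounded by $K$ and $K$-Lipschitz in all their arguments. Also $|\rho'(0)|\le K$.

**Assumption 3 (Data).** The laws of $y$ are tight, and $\mathbb E\exp((u\cdot x)^2/K^2)\le2$ for all unit vectors $u$. Moreover
$$
\sup_{0\preceq A\preceq I}\mathbb E\big(K^{-1}\operatorname{Tr}A-x\cdot Ax\big)_+=o(d). \tag{2}
$$

Condition (2) says that a typical sample has a substantial projection on every subspace of dimension proportional to $d$.

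**Assumption 4 (Constraint sets).** Every state in $\mathcal D=\mathcal D_n$ satisfies $\|\Theta\|\le K$ and $V(\nu):=\mathbb E_\nu[\nabla\ell\,\nabla\ell^\top]\succeq I/K$.

### 2.3 The exact growth rate

**Theorem 1.** *Under Assumptions 1 to 4, the following limits exist in $[-\infty,\infty)$ and agree:*
$$
\mathsf S(\mathcal D):=\lim_{\varepsilon\to0}\limsup_{n\to\infty}\frac1n\log\mathbb E\,N_\varepsilon(\mathcal D)=\lim_{\delta\to0}\limsup_{n\to\infty}\frac1n\log\mathrm{KR}_\delta(\mathcal D).
$$
*The same identity holds with $\liminf$ on both sides.*

**Corollary 1.** *Under the same assumptions:*

1. *The probability that $\hat R_n$ has a critical point with state in $\mathcal D$ has exponential rate at most $\mathsf S(\mathcal D)$.*
2. *Fix $c>0$ and $s>\mathsf S(\mathcal D)$. With probability tending to one, at most $e^{ns}$ critical points have state in $\mathcal D$ and no Hessian eigenvalue in $(-c,c)$.*
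3. *If $\ell$ is convex and $\inf\rho''>0$, the minimizer $\hat\Theta$ satisfies*
$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\frac1n\log\mathbb P\big(\hat\omega(\hat\Theta)\in\mathcal D^\varepsilon\big)=\mathsf S(\mathcal D),$$
*and likewise for $\liminf$.*

**Remark 1 (Scope).** Some coarsening of the count is necessary, since discrete data can produce continua of critical points. The upper bound applies to true local minima. The lower bound concerns approximate critical points and does not see outlying Hessian eigenvalues.

Theorem 1 is annealed, so a positive rate does not imply that minima typically exist. Unlike [AMS25], we need no condition on a constraint Jacobian. On the other hand we need $\nabla\ell$ bounded, which excludes the square loss with unbounded residuals.

## 3 Main results II: Isotropic data

### 3.1 An additional assumption and the simplified rate

**Assumption 5 (Isotropy).** We have $\sup_{\|A\|_{\rm op}\le1}\mathbb E|x\cdot Ax-\operatorname{Tr}A|=o(d)$.

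This is the standard condition for the Marchenko–Pastur law [Yas16]. It holds for independent standardized sub-Gaussian coordinates, and for the Lipschitz features of Example 2 after whitening.

Let $\mu^{\rm G}(\Theta,\nu)$ be the expected spectral distribution of $\nabla^2\operatorname{reg}(\Theta)+n^{-1}\sum_{i\le n}W_i\otimes g_ig_i^\top$. Here the $g_i\sim\mathcal N(0,I_d)$ and the $W_i$ are all independent, and $W_i$ is distributed as $\nabla^2\ell$ under $\nu$.

**Proposition 1.** *Let Assumptions 1 to 5 hold, and fix $L$ and a small $\delta$. Uniformly over $Q\in\mathcal Q_\delta(\Theta)$ with $\mathrm{KL}(Q\|P)\le L$, we have $d_{\rm S}(\mu_Q,\mu^{\rm G}(\Theta,\nu_Q))\to0$ and $|\Phi_\delta-\Phi^{\rm iso}_\delta|\le C\delta+o(1)$, where*
$$
\Phi^{\rm iso}_\delta(\Theta,Q)=\mathrm{KL}(Q\|P)+\frac1{2\alpha}\log\det V(\nu_Q)-\frac k\alpha\int\log(|t|+\delta)\,\mu^{\rm G}(\Theta,\nu_Q)(dt).
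$$
*Moreover $\nu\mapsto\mu^{\rm G}(\Theta,\nu)$ is $C$-Lipschitz.*

### 3.2 Universality

**Theorem 2.** *Let Assumptions 1 to 4 hold. Suppose that $x$ has independent coordinates with mean zero and variance one. Let $y=(\Theta_0^\top x,w)$, where $\|\Theta_0\|\le K$ and $w\sim P_w$ is independent of $x$. Suppose that the largest row norm of $[\Theta,\Theta_0]$ tends to zero uniformly over $\mathcal D_n$. Then $\mathsf S(\mathcal D)$ has the same value as for $x\sim\mathcal N(0,I_d)$.*

**Remark 2 (The Gaussian value).** Take Gaussian $x$ and a ridge penalty, and let $R$ be the Gram matrix of $[\Theta,\Theta_0]$. Given $\nu_Q=\nu$, the best $Q$ has a density depending only on $(\Theta^\top x,y)$, and costs $\mathrm{KL}(\nu\|\mathcal N(0,R)\otimes P_w)$. Integrating over $\Theta$ at fixed $R$ adds $\frac1{2\alpha}\log\det(\alpha e\,R/R_{00})$ to the exponent, where $R/R_{00}$ is the Schur complement. The result is the ridge rate of [AMS25], optimized over the law of the rows of $\Theta$.

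**Remark 3 (Delocalization is needed).** Take $k=1$, $\rho=0$ and $\ell(v,y)=-\cos(v-y)$, with $y$ uniform on $\{\pm\pi/4\}$ and independent of $x$. The population risk is proportional to $-e^{-\|\theta\|^2/2}$ for Gaussian data, and to $-\prod_j\cos\theta_j$ for Rademacher data. For large $\alpha$, uniform convergence gives a local minimum near $2\pi e_1$ in the second case and none in the first.

### 3.3 Sharp asymptotics of stable local minima

Let $k=1$ and $\rho(t)=\lambda t^2/2$, and suppose $\ell''\ge-L_0$ with $L_0\ge0$. For $s>0$ with $sL_0<1$, let $\mathsf M_s(u;y)$ and $\operatorname{Prox}_s(u;y)$ be the minimum and minimizer of $v\mapsto\ell(v,y)+(v-u)^2/(2s)$. With $g\sim\mathcal N(0,1)$ independent of $(x,y)\sim P$, define
$$
\mathcal G(\bar\theta,\kappa,s)=\mathbb E\,\mathsf M_s(\bar\theta\cdot x+\kappa g;y)-\frac{\kappa^2}{2\alpha s}+\frac\lambda2\big(\|\bar\theta\|^2+\kappa^2\big).
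$$

Fix a deterministic subspace $E\subset\mathbb R^d$ of bounded dimension, for instance the span of the true parameter. Put $\hat s=\operatorname{dist}(\theta,E)/\sqrt{\alpha V(\hat\nu)}$. Call $\theta$ *stable* if $\|\theta\|\le K$, $V(\hat\nu)\ge1/K$, and the following replicon condition holds:
$$
\hat sL_0\le1-\frac1K,\qquad\alpha\,\mathbb E_{\hat\nu}\Big(\frac{\hat s\ell''}{1+\hat s\ell''}\Big)^2\le1. \tag{3}
$$
For $\alpha\ge1$, (3) holds whenever $\operatorname{dist}(\theta,E)\le V(\hat\nu)^{1/2}/(2\sup|\ell''|)$. This is the region of local trivialization in [MS26, Theorem 2].

**Theorem 3.** *Let Assumptions 1, 2, 3 and 5 hold. There are a constant $c_0>0$ and deterministic maps $\theta\mapsto\bar\theta$, with $\theta-\bar\theta$ orthogonal to $\bar\theta$ and to $E$, with the following property. Put $\kappa=\|\theta-\bar\theta\|$ and $s=\kappa/\sqrt{\alpha V(\hat\nu)}$.*

*For every $\zeta>0$ there is $c(\zeta)>0$ such that, for large $n$, with probability at least $1-e^{-c(\zeta)n}$, every stable local minimizer satisfies $\kappa\ge c_0$ and:*

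1. $\|\nabla\mathcal G(\bar\theta,\kappa,s)\|\le\zeta$;
2. *the training law $\hat\nu$ is within $d_{\rm BL}$-distance $\zeta$ of the law of $(\operatorname{Prox}_s(\bar\theta\cdot x+\kappa g;y),y)$;*
3. *the test law of $(\theta\cdot x,y)$ is within $d_{\rm BL}$-distance $\zeta$ of the law of $(\bar\theta\cdot x+\kappa g,y)$.*

## 4 Application: Non-convex robust regression

Let $y=\theta_0\cdot x+w$, where $w$ is independent of $x$ and has a fixed symmetric unimodal law. Take $\lambda=0$ and a loss $\ell(v-y)$, with $\ell$ even, non-constant and non-decreasing on $[0,\infty)$. Shifting $\theta$, we may assume $\theta_0=0$, so that $\|\theta\|$ is the estimation error. Take $E=\{0\}$.

**Proposition 2.** *Let Assumptions 1, 2, 3 and 5 hold, with $\mathbb E\,xx^\top\succeq I/K$. For every $\zeta>0$, with probability exponentially close to one, every stable local minimizer has $(\|\theta\|,\hat s)$ within $\zeta$ of a solution $(\kappa,s)$ of*
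$$
\alpha\,\mathbb E\big(U-\operatorname{Prox}_s(U)\big)^2=\kappa^2,\qquad\mathbb E\operatorname{Prox}_s'(U)=1-1/\alpha,\qquad U=\kappa g-w .
$$

These are the equations of [EK+13, DM16] for convex losses and Gaussian data.

*Proof.* The function $\mathsf M_s'=\ell'\circ\operatorname{Prox}_s$ is odd, non-negative on $[0,\infty)$, and not identically zero. The density $h$ of $U$ is even and strictly decreasing on $[0,\infty)$. Hence
$$\psi(t):=\mathbb E\,\mathsf M_s'(t+U)=\int_0^\infty\mathsf M_s'(u)\big(h(u-t)-h(u+t)\big)\,du$$
has the strict sign of $t$.

In Theorem 3, $(\kappa,s)$ stays in a compact subset of $(0,\infty)^2$. Along any sequence with $\nabla\mathcal G\to0$, we have $\mathbb E[(\bar\theta\cdot x)\psi(\bar\theta\cdot x)]=\bar\theta\cdot\nabla_{\bar\theta}\mathcal G\to0$. So $\bar\theta\cdot x\to0$ in probability, and $\|\bar\theta\|\to0$ by uniform integrability. At $\bar\theta=0$, Gaussian integration by parts turns $\partial_s\mathcal G=\partial_\kappa\mathcal G=0$ into the stated equations. ∎

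## 5 General data distributions: Proof of Theorem 1

We write $\iota$ for any positive quantity that does not depend on $n$ and tends to zero with $\varepsilon$. The lemmas of this section are proved in the appendices.

### 5.1 Counting by volume

Let $X$ have rows $x_i$. Put $B=\log(1/\varepsilon)$ and $\Omega=\{\|X\|_{\rm op}\le B\sqrt n\}$. A $1/2$-net of the sphere gives $\mathbb P(\Omega^c)\le5^d2^ne^{-B^2n/(4K^2)}\le e^{-cB^2n}$ for small $\varepsilon$. Define
$$
J(\sigma,\eta,\mathcal D')=\frac1{|\mathsf B_\sigma|}\int\mathbf 1\big\{\|\nabla\hat R_n\|<\sigma,\ \hat\omega\in\mathcal D'\big\}\det\big(|\nabla^2\hat R_n|+\eta\big)\,d\Theta .
$$

**Lemma 1.** *Let $\sigma=\varepsilon^{9/10}+2\varepsilon$ and $\eta=\varepsilon^{1/10}$. For small $\varepsilon$ and large $n$, on $\Omega$, the map $\hat\omega$ is $CB^3$-Lipschitz and*
$$
e^{-\iota n}J(\varepsilon,\varepsilon^{1/2},\mathcal D^\varepsilon)\le N_\varepsilon(\mathcal D)\le e^{\iota n}J(\sigma,\eta,\mathcal D^\eta).
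$$
*Moreover, for fixed $c>0$ and small $\varepsilon$, a ball of radius $\varepsilon^{2/3}$ contains at most $e^{\iota n}$ critical points with no Hessian eigenvalue in $(-c,c)$.*

### 5.2 Decomposing the data distribution

Fix a sequence $\Theta=\Theta_n$ with $\|\Theta\|\le K+1$. Call a sequence of laws $Q$ *tame* if $\mathrm{KL}(Q\|P)$ is bounded. All estimates are proved for arbitrary such sequences. Their $o(\cdot)$ terms are therefore uniform over $\Theta$ and over $\{\mathrm{KL}\le L\}$, for each fixed $L$.

Since $\nabla\ell$ is bounded, the vector $Y=(x,\xi)$ satisfies $\mathbb E\exp((u\cdot Y)^2/K_1^2)\le2$ for unit $u$ and some $K_1\le C$. Thus $\mathbb Ee^{u\cdot Y}\le2e^{K_1^2\|u\|^2/4}$ for all $u$. Averaging over $u\sim\mathcal N(0,A/K_1^2)$ gives the first bound below, for $0\preceq A\preceq I$. The entropy inequality $\mathbb E_Qh\le\mathrm{KL}(Q\|P)+\log\mathbb Ee^h$ gives the second:
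$$
\mathbb E\exp\Big(\frac{Y\cdot AY}{2K_1^2}\Big)\le2e^{\operatorname{Tr}A/2},\qquad\mathbb E_Q\,Y\cdot AY\le K_1^2\big(\operatorname{Tr}A+2\,\mathrm{KL}(Q\|P)+2\big). \tag{4}
$$
The entropy inequality also gives, for any two laws and any event $\mathcal E$,
$$
Q(\mathcal E)\log\frac1{P(\mathcal E)}\le\mathrm{KL}(Q\|P)+1. \tag{5}
$$
In particular, $P(\mathcal E)\to0$ implies $Q(\mathcal E)\to0$ for tame $Q$.

Cut a slowly growing box in $\mathbb R^{k+q}$ into cubes of vanishing side. These cubes and the complement of the box partition the sample space according to $(\Theta^\top x,y)$. We arrange that there are at most $\sqrt{\log n}$ cells. By tightness, the complement has probability $o(1)$. Cells of probability zero are always discarded.

**Lemma 2.** *This partition has a refinement $\mathcal P$ with at most $\log n$ cells, and there are matrices $0\preceq\Sigma_a^Y\preceq K_1^2I$, such that*
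$$
\sup_{(A_a):\ \|A_a\|\le\sqrt n}\ \mathbb E\big|Y\cdot A_aY-\operatorname{Tr}A_a\Sigma^Y_a\big|^2=o(n^2). \tag{6}
$$
*Inside expectations, $a$ denotes the cell containing the sample.*

Let $\Sigma_a$ be the block of $\Sigma_a^Y$ corresponding to $\xi$, and let $\Sigma_Q=\sum_aQ(a)\Sigma_a$. Write $\hat P(a)$ for the fraction of samples in cell $a$, and $\|\hat P-Q\|_{\mathcal P}=\sum_a|\hat P(a)-Q(a)|$.

Call $Q$ *non-degenerate* if $V(\nu_Q)\succeq I/(2K)$. This holds whenever $\omega_Q\in\mathcal D^\delta$ and $\delta$ is below a small constant, which we assume from now on.

**Lemma 3.** *For tame $Q$ we have $\|C_Q-\Sigma_Q\|_1=o(n)$. If $Q$ is also non-degenerate, all but $o(n)$ eigenvalues of either matrix exceed $c$. In that case, for fixed $s,\delta\in(0,1)$,*
$$
|\log\det(C_Q+\delta)-\log\det(\Sigma_Q+s)|\le C(s+\delta)n+o(n),\qquad\operatorname{Tr}(\Sigma_Q+s)^{-1}\le Cn+o(n).
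$$

**Lemma 4.** *There is an event $\mathcal B$ with $n^{-1}\log\mathbb P(\mathcal B)\to-\infty$, outside which every tame $Q$ satisfies*
$$\operatorname{dist}(\hat\omega,\omega_Q)\le C\|\hat P-Q\|_{\mathcal P}+o(1).$$

By (4), $\int|t|\,d\mu_Q\le C(1+\mathrm{KL}(Q\|P)/d)$. On $\Omega$ we have $\int|t|\,d\hat\mu\le CB^2$. The map $\mu\mapsto\int\log(|t|+\delta)\,d\mu$ is uniformly continuous on laws with bounded first moment. So Lemma 4 also controls the determinant.

We will need the following bound, valid for large $n$ and all $Q\in\mathcal Q_\delta(\Theta)$:
$$
\Phi_\delta(\Theta,Q)\ge\tfrac12\mathrm{KL}(Q\|P)-C. \tag{7}
$$
The first moment bound controls the last term of $\Phi_\delta$. For the middle term, use Lemma 3 if $\mathrm{KL}\le(2p/n)\log(1/\delta)$, and $\det(C_Q+\delta)\ge\delta^p$ otherwise.

### 5.3 A local limit theorem in proportional dimension

For $\tau\in\mathbb C^p$ put $W_\tau=\exp(\tau\cdot\xi-\tau\cdot\Sigma_a\tau/2)$. If $\xi$ were $\mathcal N(0,\Sigma_a)$ on each cell, the mean of $W_\tau$ would not depend on $\tau$. The next lemma shows that, in general, it varies only through subexponentially many linear forms.

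**Lemma 5.** *Fix $b$ and $M$. Let $f$ be a function of the sample with $|f|\le b$, and let $\psi_a(\tau)=\mathbb E[\mathbf 1_afW_\tau]$. There is a set $\mathcal U\subset\mathbb R^p$ of $e^{o(n)}$ vectors of bounded norm such that, with $\|\tau\|_*=\max_{u\in\mathcal U}|u\cdot\tau|$,*
$$
\sum_a|\psi_a(\tau)-\psi_a(\tau')|\le\|\tau-\tau'\|_*+o(1)\qquad\text{for all }\|\tau\|,\|\tau'\|\le M .
$$

By the maximal inequality, $\mathbb E\|G\|_*=o(1)$ for any sub-Gaussian vector $G$ with variance proxy $O(1/n)$.

Let $\bar\xi=n^{-1}\sum_i\xi_i$ and $\mathsf g_\delta(Q)=\det(2\pi(C_Q+\delta)/n)^{-1/2}$. In the next two lemmas $Q$ is tame and non-degenerate, and $\sigma,\delta,\zeta\in(0,1/2)$ are fixed.

**Lemma 6 (Upper bound).** *Suppose the numbers $nQ(a)$ are integers. For each $a$, draw $nQ(a)$ samples from $Q(\cdot\,|a)$, all independently. Then*
$$\sup_m\mathbb P(\|\bar\xi-m\|<\sigma)\le e^{C\delta n+o(n)}\,|\mathsf B_\sigma|\,\mathsf g_\delta(Q).$$

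**Lemma 7 (Lower bound).** *For i.i.d. samples from $P$ and small $\sigma$,*
$$
\mathbb P\big(\|\bar\xi-\mathbb E_Q\xi\|<\sigma,\ \|\hat P-Q\|_{\mathcal P}\le\zeta\big)\ge e^{-n\mathrm{KL}(Q\|P)-C(\sigma+\delta)n-o(n)}\,|\mathsf B_\sigma|\,\mathsf g_\delta(Q).
$$

### 5.4 Asymptotics of the integral

We prove that, for large $n$,
$$
\mathbb EN_\varepsilon\le e^{(C\delta+\iota+o(1))n}\,\mathrm{KR}_\delta+e^{-n/\iota}\qquad\text{for fixed }\delta\text{ and small }\varepsilon, \tag{8}
$$
$$
\mathrm{KR}_\delta\le e^{(\iota+o(1))n}\,\mathbb EN_\varepsilon+e^{-n/\iota}\qquad\text{for small }\varepsilon\text{ and }\delta\le\varepsilon^2. \tag{9}
$$
Letting $\varepsilon\to0$ first in (8), and $\delta\to0$ first in (9), shows that the limits in Theorem 1 exist and agree. They are less than $+\infty$ by (7).

**Proof of (8).** We always have $N_\varepsilon\le(C/\varepsilon)^p$, so $\Omega^c$ contributes at most $e^{-n/\iota}$. By Lemma 1 and Fubini's theorem, it remains to bound the expected integrand of $J(\sigma,\eta,\mathcal D^\eta)$ on $\Omega$ at a fixed $\Theta$. Take $\varepsilon$ so small that $2\sigma<\delta$ and $2\eta<\delta$.

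The determinant is at most $(CB^2)^p$, and $|\mathsf B_{K+1}|/|\mathsf B_\sigma|\le e^{CBn}$. We may therefore discard events of probability at most $e^{-B^2n+o(n)}$, including $\mathcal B$.

The vector $\hat P$ takes $e^{o(n)}$ values $\pi$. Each has probability at most $e^{-nI(\pi)}$, where $I(\pi)=\sum_a\pi_a\log(\pi_a/P(a))$. Discard those with $I(\pi)>B^2$, and condition on the cells of all samples. Put
$$
\Lambda(T)=T\cdot\nabla\operatorname{reg}(\Theta)+\sum_a\pi_a\log\mathbb E[e^{T\cdot\xi}\mid a].
$$
Let $Q^T$ give mass $\pi_a$ to cell $a$, with conditional law proportional to $e^{T\cdot\xi}P(\cdot\,|a)$. Let $\mathbb P^T$ be the corresponding sampling scheme of Lemma 6. A change of measure gives
$$
\mathbb P\big(\|\nabla\hat R_n\|<\sigma\mid\text{cells}\big)\le e^{n(\Lambda(T)+\sigma\|T\|)}\,\mathbb P^T\big(\|\nabla\hat R_n\|<\sigma\big).
$$

If $\inf_T(\Lambda(T)+\sigma\|T\|)<-B^2$, discard $\pi$. Otherwise $\Lambda(T)+2\sigma\|T\|$ is coercive. Let $T$ minimize it, and put $Q=Q^T$. Since $\nabla\Lambda(T)=\nabla R_Q$, optimality gives $\|\nabla R_Q\|\le2\sigma$ and $T\cdot\nabla R_Q=-2\sigma\|T\|$. Therefore
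$$
\mathrm{KL}(Q\|P)=I(\pi)-\Lambda(T)-2\sigma\|T\|\le2B^2,
$$
so $Q$ is tame.

If $\pi$ contributes outside $\mathcal B$, Lemma 4 gives $\omega_Q\in\mathcal D^{2\eta}$, and hence $Q\in\mathcal Q_\delta(\Theta)$. It also bounds the determinant by $\exp(p\int\log(|t|+\delta)\,d\mu_Q+o(n))$. By Lemma 6, the contribution of $\pi$ is at most
$$
e^{C\delta n+o(n)}\,|\mathsf B_\sigma|\,(n/2\pi)^{p/2}\,e^{-n\Phi_\delta(\Theta,Q)} .
$$
Summing over $\pi$ and integrating over $\Theta$ proves (8).

**Proof of (9).** We have $(n/2\pi)^{p/2}|\mathsf B_{K+1}|\le C^p$. By (7), laws with $\mathrm{KL}>B$ contribute at most $e^{-n/\iota}$ to $\mathrm{KR}_\delta$.

Take $Q\in\mathcal Q_\delta(\Theta)$ with $\mathrm{KL}\le B$, and apply Lemma 7 with radius $\varepsilon-\delta$ and a small $\zeta$. Since $\operatorname{Tr}C_Q\le Cn$, its lower bound is at least $e^{-CBn}$. Removing $\Omega^c\cup\mathcal B$ therefore costs at most a factor $2$.

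On the remaining event $\|\nabla\hat R_n\|<\varepsilon$. For $\zeta$ small enough, Lemma 4 gives $\hat\omega\in\mathcal D^\varepsilon$ and
$$\log\det(|\nabla^2\hat R_n|+\varepsilon^{1/2})\ge p\int\log(|t|+\delta)\,d\mu_Q-\varepsilon n .$$
So the expected integrand of $J(\varepsilon,\varepsilon^{1/2},\mathcal D^\varepsilon)$ on $\Omega$ is at least $e^{-C\varepsilon n-o(n)}|\mathsf B_\varepsilon|(n/2\pi)^{p/2}e^{-n\Phi_\delta(\Theta,Q)}$. Take the supremum over $Q$, integrate, and apply Lemma 1. ∎

**Proof of Corollary 1.** Points 1 and 2 follow from Markov's inequality and the last claim of Lemma 1. In point 3, strong convexity confines the approximate critical points to a ball of radius $O(\varepsilon)$ about $\hat\Theta$. Hence $N_\varepsilon\le1$, and
$$\{\hat\omega(\hat\Theta)\in\mathcal D^\varepsilon\}\subset\{N_\varepsilon=1\}\subset\{\hat\omega(\hat\Theta)\in\mathcal D^{\sqrt\varepsilon}\}\cup\Omega^c .\qquad∎$$

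## 6 Isotropic data: Proofs of Theorems 2 and 3

### 6.1 Proof of Theorem 2

Let $P,P'$ be two laws as in the theorem, with the same $\Theta_0$ and $P_w$. Both satisfy Assumption 5, because $\operatorname{Var}(x\cdot Ax)\le C\|A\|^2$.

**Claim.** *Let $\Theta$ be bounded with row norms tending to zero, and let $Q$ be tame with $\nabla R_Q(\Theta)\to0$. Along a subsequence there are laws $Q'$ with*
$$\nabla R_{Q'}(\Theta)\to0,\qquad d_{\rm BL}(\nu_Q,\nu_{Q'})\to0,\qquad\mathrm{KL}(Q'\|P')\le\mathrm{KL}(Q\|P)+o(1).$$

Put $U=[\Theta,\Theta_0,\nabla\operatorname{reg}(\Theta)]$. Its rows $u_j$ tend to zero uniformly, and along a subsequence $U^\top U\to R$. By Lindeberg's theorem, $(U^\top x,w)$ converges under both $P$ and $P'$ to $\gamma=\mathcal N(0,R)\otimes P_w$.

Under $Q$ this vector is tight by (5), so we may assume it converges to a law $\pi$ of $(\bar v,w)$. Data processing and lower semicontinuity give $\mathrm{KL}(\pi\|\gamma)\le\liminf\mathrm{KL}(Q\|P)$. Uniform integrability from (4), together with $U^\top\nabla R_Q\to0$, gives
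$$\mathbb E_\pi[\bar v\,\nabla\ell^\top]+\lim U^\top\nabla\operatorname{reg}(\Theta)=0. \tag{10}$$

Truncate $d\pi/d\gamma$, and then approximate it boundedly in $L^2(\gamma)$. This yields smooth compactly supported densities $h$ such that $h\gamma$ approximates $\pi$ in total variation, in divergence from $\gamma$, and in the left side of (10). Let $Q'$ be proportional to $h(U^\top x,w)P'$. Then $\mathrm{KL}(Q'\|P')\to\mathrm{KL}(h\gamma\|\gamma)$, the law $\nu_{Q'}$ is close to $\nu_Q$, and $U^\top\nabla R_{Q'}$ is small.

It remains to bound the full gradient. For a smooth function $F$ with bounded derivatives, Taylor expansion in $x_j$ gives
$$\mathbb E'[x_jF(U^\top x,w)]=u_j\cdot\mathbb E'\nabla_{\bar v}F+O(\|u_j\|^2).$$
Apply this to uniform smooth approximations of the entries of $h\nabla\ell$. Since $\sum_j\|u_j\|^4\to0$, we get $\nabla R_{Q'}=UD$ up to an arbitrarily small error, with $D$ bounded in $n$. Finally $\|UD\|^2\le\|R^+\|_{\rm op}\|U^\top UD\|^2+o(1)$, where the pseudoinverse $R^+$ does not depend on $h$. A diagonal choice of $h$ proves the claim.

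Now fix $L,\delta',\zeta$. Arguing by contradiction, the claim gives $\delta\le\delta'/2$ with the following property for large $n$. Every $Q\in\mathcal Q_\delta(\Theta)$ with $\mathrm{KL}\le L$ has a counterpart $Q'$ for which all three errors are at most $\zeta$.

For small $\zeta$, Proposition 1 shows that $Q'$ belongs to $\mathcal Q_{\delta'}(\Theta)$ for the model $P'$. Since $\Phi_\delta^{\rm iso}$ decreases in $\delta$, it also shows that the rate of $Q'$ in that model is at most $\Phi_\delta(\Theta,Q)+C\delta'$. By (7), laws with $\mathrm{KL}>L$ are negligible as $L\to\infty$. Theorem 1 gives $\mathsf S(\mathcal D;P)\le\mathsf S(\mathcal D;P')$, and symmetry gives equality. ∎

### 6.2 Proof of Theorem 3

**Step 1: The map $\theta\mapsto\bar\theta$.** The proof of Lemma 5 uses (6) only for matrices that do not depend on the cell. For $x$, with $\Sigma_a=I$, that case follows from Assumption 5. Indeed, a symmetric $A$ with $\|A\|\le\sqrt n$ splits as $A_1+A_2$ with $\|A_1\|_{\rm op}\le T$ and $\|A_2\|_1\le n/T$, for any $T$. This gives an $L^1$ bound $o(n)$, and the $L^4$ norm is $O(n)$.

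Apply Lemma 5 to $x$, with $f=1$ and a partition of the label space into small cubes. Rescale the resulting sets into the unit ball, and take their union $\mathcal U$ over a slowly growing range of $M$.

Choose $m\to\infty$ with $m\log(2|\mathcal U|)=o(n)$. Given $\|\theta\|\le K$, start with the subspace $F=E$. While some $u\in\mathcal U$ has $|u\cdot\Pi_F^\perp\theta|>K/\sqrt m$, add $u$ to $F$. Each addition lowers $\|\Pi_F^\perp\theta\|^2$ by more than $K^2/m$, so there are at most $m$ additions.

Put $\bar\theta=\Pi_F\theta$ and $\theta^\flat=\theta-\bar\theta$. Then $\|\theta^\flat\|_*\to0$ uniformly. The possible values of $\bar\theta$ have $\delta$-nets of size $e^{o(n)}$ for every $\delta>0$.

Let $u$ be any bounded sequence with $u\cdot\theta^\flat\to0$. Apply Lemma 5 at $\tau=i(t_1\bar\theta+t_2u)$ and $\tau'=\tau+it_0\theta^\flat$. Comparing characteristic functions shows that, under $P$,
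$$
\theta^\flat\cdot x\text{ is asymptotically }\mathcal N(0,\kappa^2)\text{ and independent of }(\bar\theta\cdot x,\ u\cdot x,\ y). \tag{11}
$$
This proves point 3.

**Step 2: Reduction to one sequence.** Let $\mathcal D$ consist of the stable states with $\mu$ supported on $[0,\infty)$ for which $\kappa<c_0$, or point 1 or 2 fails. By Corollary 1, it suffices to show $\mathsf S(\mathcal D)<0$.

Suppose otherwise. Then $\mathrm{KR}_\delta\ge e^{-o(n)}$ along a subsequence, with $\delta\to0$ as slowly as we wish. Split the range of $\kappa$ into intervals of length $\delta$. The points within $\delta$ of states in one interval lie in $e^{o(n)}$ balls of radius $\kappa+3\delta$.

By the volume formula for balls, there are therefore states $(\theta,\nu,\mu)\in\mathcal D$, points $\theta'$ and laws $Q\in\mathcal Q_\delta(\theta')$, with $\omega_Q(\theta')$ within $\delta$ of the state, such that
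$$
\Phi_\delta(\theta',Q)\le\frac1{2\alpha}\log\big(\alpha e(\kappa+3\delta)^2\big)+o(1). \tag{12}
$$
By (7), $Q$ is tame and $\liminf\kappa\ge c$. We take $c_0=c/2$. So point 1 or point 2 must fail along this sequence.

Let
$$u=\nabla_{\bar\theta}\mathcal G=\mathbb E\big[x\,\ell'(\operatorname{Prox}_s(\bar\theta\cdot x+\kappa g;y),y)\big]+\lambda\bar\theta .$$
This vector is bounded. By (11), applied with $0$ in place of $u$, it satisfies $u\cdot\theta^\flat\to0$.

Put $t=\theta^\flat\cdot x$ and $w=(w_1,w_2,y)=(\bar\theta\cdot x,u\cdot x,y)$. Pass to a subsequence along which $\kappa$, $s$ and $u\cdot\bar\theta$ converge. We may also assume that $(t,w)$ converges to $\gamma=\mathcal N(0,\kappa^2)\otimes\pi_0$ under $P$, and to a law $\pi$ under $Q$.

Evaluate the derivatives of $\ell$ at $(t+w_1,y)$, and put $V=\mathbb E_\pi\ell'^2$. Then $\mathrm{KL}(\pi\|\gamma)\le\liminf\mathrm{KL}(Q\|P)$ and $\alpha s^2V=\kappa^2$. Testing $\nabla R_Q(\theta')\to0$ against $\theta^\flat$ and $u$ gives
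$$
\mathbb E_\pi[t\ell']=-\lambda\kappa^2,\qquad\mathbb E_\pi[w_2\ell']+\lambda\lim u\cdot\bar\theta=0. \tag{13}
$$

**Step 3: The logarithmic potential.** By Proposition 1 and [SB95], $\mu_Q$ converges to the law of $T+\lambda$. Here $T$ follows the generalized Marchenko–Pastur law associated with $\ell''$ under $\pi$. The definition of $\mathcal D$ gives $T+\lambda\ge0$.

Put $z(r)=\mathbb E_\pi[\ell''/(1+r\ell'')]-1/(\alpha r)$. We use the following fact from [SC95, Section 4]. If $-1/r$ is outside the support of $\ell''$ and $z'(r)>0$, then $z(r)$ is outside the support of $T$, and $\mathbb E(T-z(r))^{-1}=\alpha r$.

We have $s\le\hat s$, and $|r\ell''/(1+r\ell'')|$ increases with $r$. So (3) shows that these hypotheses hold for all $r\in(0,s)$. As $z(0+)=-\infty$, the points $z(r)$ lie to the left of the support. Consequently
$$
\mathbb E\log(T-z(r))=-\alpha rz(r)+\alpha\,\mathbb E_\pi\log(1+r\ell'')-\log(\alpha er).
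$$
Indeed, both sides have derivative $-\alpha rz'(r)$, and their difference vanishes as $r\to0$.

Concavity gives $\log(T+\lambda)\le\log(T-z)+(\lambda+z)/(T-z)$. Taking expectations at $z=z(r)$ and letting $r\uparrow s$, we obtain
$$
\mathbb E\log(T+\lambda)\le\alpha\lambda s+\alpha\,\mathbb E_\pi\log(1+s\ell'')-\log(\alpha es). \tag{14}
$$

**Step 4: Identifying the limit.** Let $\pi_*$ be the law of $(\operatorname{Prox}_s(w_1+\kappa g;y)-w_1,\ w)$ with $w\sim\pi_0$. The change of variables $\kappa g=t+s\ell'$ gives
$$\log\frac{d\pi_*}{d\gamma}=\log(1+s\ell'')-\frac{2st\ell'+s^2\ell'^2}{2\kappa^2}.$$
By (13) and $\alpha s^2V=\kappa^2$,
$$
\mathrm{KL}(\pi\|\gamma)=\mathrm{KL}(\pi\|\pi_*)+\mathbb E_\pi\log(1+s\ell'')+\lambda s-\frac1{2\alpha}.
$$
Combining this with Proposition 1 and (14) gives
$$\liminf\Phi_\delta(\theta',Q)\ge\mathrm{KL}(\pi\|\pi_*)+\frac1{2\alpha}\log(\alpha e\kappa^2).$$
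By (12), $\pi=\pi_*$. So point 2 holds for large $n$. Using (13) once more,
$$
\partial_s\mathcal G\to-\frac V2+\frac{\kappa^2}{2\alpha s^2}=0,\qquad\partial_\kappa\mathcal G\to\frac{\mathbb E_\pi[(t+s\ell')\ell']}\kappa-\frac\kappa{\alpha s}+\lambda\kappa=0,
$$
and $\|u\|^2\to\mathbb E_{\pi_*}[w_2\ell']+\lambda\lim u\cdot\bar\theta=0$. So point 1 also holds, a contradiction. ∎

## Appendix A: Counting by volume

**Proof of Lemma 1.** Treat the regularizer as $d$ additional samples $x_{n+i}=\sqrt d\,e_i$. On $\Omega$ we then have $\|x_j\|^2\le CB^2n$ and $\sum_j\|\Delta^\top x_j\|^2\le CB^2n\|\Delta\|^2$. Write $H=\nabla^2\hat R_n(\Theta)$. Assumption 2 gives
$$\|\nabla^2\hat R_n(\Theta+\Delta)-H\|_1\le CB^3n\|\Delta\| .$$
Hence $\hat\omega$ is $CB^3$-Lipschitz. By Lidskii's inequality, $\log\det(|\nabla^2\hat R_n|+\eta)$ is $CB^3n/\eta$-Lipschitz for any $\eta>0$.

The Taylor remainder of the gradient is
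$$
\mathsf e(\Delta):=\nabla\hat R_n(\Theta+\Delta)-\nabla\hat R_n(\Theta)-H\Delta=\frac1n\sum_jx_jb_j^\top,\qquad\|b_j\|\le C\min\{\|\Delta^\top x_j\|,\|\Delta^\top x_j\|^2\}.
$$
Any partial sum has norm at most $CB(n^{-1}\sum\|b_j\|^2)^{1/2}$, summed over the same indices.

*Upper bound.* Let $\Theta$ be a counted point. Let $\Delta$ be uniform in the ellipsoid $\|(|H|+\eta)\Delta\|\le\varepsilon^{9/10}$, which lies in the ball of radius $\varepsilon^{4/5}$. Then $\mathbb E\|\Delta^\top x_j\|^4\le CB^4\varepsilon^{16/5}$.

On half of the ellipsoid, therefore, $\|\mathsf e(\Delta)\|\le CB^3\varepsilon^{8/5}\le\varepsilon$. There the gradient at $\Theta+\Delta$ has norm less than $\sigma$, and the state lies in $\mathcal D^\eta$. The ellipsoid has volume $|\mathsf B_{\varepsilon^{9/10}}|/\det(|H|+\eta)$, and the determinant varies on it by a factor $e^{\iota n}$. So it contributes at least $e^{-\iota n}$ to $J$. Ellipsoids about distinct counted points are disjoint.

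*A covering estimate.* For $\|\Delta\|\le r$, at most $CB^2nr^{1/2}$ indices have $\|\Delta^\top x_j\|>r^{3/4}$. The other indices contribute at most $CB^2r^{7/4}$ to $\mathsf e(\Delta)$. The exceptional ones contribute a vector of norm at most $CB^2r$, in a subspace of dimension $CB^2nr^{1/2}$ determined by their set. Taking nets in all these subspaces gives a set $\mathcal N$ with
$$
\log|\mathcal N|\le CB^2nr^{1/2}\log(1/r),\qquad\operatorname{dist}(\mathsf e(\Delta),\mathcal N)\le CB^2r^{7/4}. \tag{15}
$$

*Lower bound.* The domain of integration of $J(\varepsilon,\varepsilon^{1/2},\mathcal D^\varepsilon)$ is covered by $N_\varepsilon$ balls of radius $r=\varepsilon^{2/3}$. Consider one, with center $\Theta$. Put $\tilde H=H+\varepsilon^{1/2}\operatorname{sign}(H)$, with $\operatorname{sign}(0)=1$.

If $\|\nabla\hat R_n(\Theta+\Delta)\|<\varepsilon$, then by (15) the vector $\tilde H\Delta$ lies within $\varepsilon+CB^2\varepsilon^{7/6}$ of one of $e^{\iota n}$ points. Such $\Delta$ have volume at most $e^{\iota n}|\mathsf B_\varepsilon|/\det(|H|+\varepsilon^{1/2})$. The log-determinant varies on the ball by at most $CB^3n\varepsilon^{1/6}$. So each ball contributes at most $e^{\iota n}$ to $J$.

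*Exact critical points.* Let $\Theta$ be critical with $|H|\succeq c$, and let $r\le2\varepsilon^{2/3}$. By (15), the critical points within $r$ of $\Theta$ lie in $|\mathcal N|$ balls of radius $CB^2r^{7/4}/c\le r/4$. In each ball that contains a critical point with the required spectral gap, recenter at that point with radius $r/2$, and repeat. The logarithms in (15) sum to at most $\iota n$ over all scales. ∎

## Appendix B: The partition and the spectrum of the Hessian

**Proof of Lemma 2.** Consider any partition with at most $\log n$ cells. Let $S_a=\mathbb E[YY^\top\mid a]$, and obtain $\Sigma_a^Y$ by truncating its eigenvalues at $K_1^2$. Apply (4) to $Q=P(\cdot\,|a)$ and the projection on the truncated eigenspaces. This gives
$$\operatorname{Tr}(S_a-\Sigma^Y_a)\le2K_1^2\big(1+\log(1/P(a))\big).$$
Hence $\mathbb E\|S_a-\Sigma_a^Y\|^2\le C\log n$, and the energy $n^{-1}\mathbb E\|S_a\|^2$ is at most $C$.

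Let $e_a=n^{-1}\max_{\|A\|\le\sqrt n}\mathbb E[\,|Y\cdot AY-\operatorname{Tr}AS_a|\mid a]$. Split each cell according to the sign of $Y\cdot AY-\operatorname{Tr}AS_a$ at its maximizer. The two subcells $a'$ satisfy $\mathbb E[\,|\operatorname{Tr}A(S_{a'}-S_a)|\mid a]=ne_a$. By Pythagoras and Cauchy–Schwarz, the energy increases by at least $\mathbb Ee_a^2$.

We may split $\lfloor\frac12\log_2\log n\rfloor$ times, so at some stage $\mathbb Ee_a^2=o(1)$. At that stage, the expression inside (6) has $L^1$ norm $o(n)$.

We may take $A_a$ symmetric. Then $\|A_a\|_1\le Cn$ and $\|A_a\|_{\rm op}\le\sqrt n$. By (4) and a union bound over cells, $\mathbb P(|Y\cdot A_aY|>Cn+Ct\sqrt n)\le2e^{-t}\log n$. So the $L^4$ norm is $O(n)$, and interpolation proves (6). ∎

**Proof of Lemma 3.** Let $\|A\|_{\rm op}\le1$. By (6) and (5), $n^{-1}(\xi\cdot A\xi-\operatorname{Tr}A\Sigma_a)\to0$ in $Q$-probability. This variable is bounded by $C+\|\xi\|^2/n$. By (4) and the entropy inequality, $\mathbb E_Q(\|\xi\|^2-K_1^2p)_+=O(1)$. So its mean tends to zero, which proves the first claim by duality.

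Let $\Pi$ be an orthogonal projection on $\mathbb R^p$. For fixed $u\in\mathbb R^k$, (2) shows that with probability tending to one,
$$\|\Pi(xu^\top)\|^2\ge K^{-1}\operatorname{Tr}\Pi(uu^\top\otimes I)-o(n).$$
Using finite nets of $\{\|u\|\le K\}$, the same holds with $u=\nabla\ell$. By (5) it also holds under $Q$. Thus $\operatorname{Tr}\Pi C_Q\ge\operatorname{rank}(\Pi)/(2K^2)-o(n)$, and likewise for $\Sigma_Q$.

Take $\Pi$ to project on the eigenvalues below $1/(4K^2)$. Its rank must then be $o(n)$. The remaining bounds follow from Lidskii's inequality. ∎

**Proof of Lemma 4.** Outside a set of $Q$-probability $o(1)$, the pair $(\Theta^\top x,y)$ varies by $o(1)$ on each cell. This gives the bound on $d_{\rm BL}(\hat\nu,\nu_Q)$.

For the spectrum, single out one sample. Write $H=H_-+UWU^\top$, with $U=(I_k\otimes x)/\sqrt n$ and $W=\nabla^2\ell$. For $\operatorname{Im}z\ge1$, put $T_j=U^\top(H_--z)^{-j}U$. Woodbury's identity gives
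$$
D:=\operatorname{Tr}(H-z)^{-1}-\operatorname{Tr}(H_--z)^{-1}=-\operatorname{Tr}\big[(I+WT_1)^{-1}WT_2\big], \tag{16}
$$
and also $(I+WT_1)^{-1}=I-WU^\top(H-z)^{-1}U$. By interlacing, $|D|\le\pi k$. Among samples with $\|x\|^2\le Cn$, the last identity bounds the inverse, so $D$ is Lipschitz in $(W,T_1,T_2)$.

Let $\beta_a$ be the supremum over $H_-$ and $z$ of $\mathbb E|D-D'|$, for two independent samples from $P(\cdot\,|a)$. The entries of $T_j$ have the form $x\cdot Ax/n$ with $\|A\|_{\rm op}\le1$. Since (6) allows the matrix to depend on the cell, we get $\sum_aP(a)\beta_a=o(1)$.

Condition on the cells $a_1,\dots,a_n$ of the samples. Let $\pi$ be their frequencies, and let $\mu_\pi$ be the conditional mean of $\hat\mu$. For fixed $L$, we have $I(\pi)\le L$ except with probability $e^{-Ln+o(n)}$. In that case (5) gives $\sum_i\beta_{a_i}=o(n)$.

Reveal the samples one at a time. The martingale increments of $\operatorname{Tr}(H-z)^{-1}$ are bounded, and the $i$-th has conditional absolute mean at most $\beta_{a_i}$. So the real and imaginary parts of their sum have moment generating function $e^{o(n)}$ at every fixed argument.

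Chernoff's bound, with that argument and $L$ arbitrarily large, gives $n^{-1}\log\mathbb P(d_{\rm S}(\hat\mu,\mu_{\hat P})>\zeta)\to-\infty$ for every $\zeta>0$. Let $\mathcal B$ be this event, with $\zeta\to0$ slowly.

For tame $Q$, (5) gives $Q^{\otimes n}(\mathcal B)\to0$. Also $\mathbb E_{Q^{\otimes n}}\|\hat P-Q\|_{\mathcal P}\to0$. The rank inequality gives $d_{\rm S}(\mu_\pi,\mu_{\pi'})\le C\|\pi-\pi'\|_{\mathcal P}$. By convexity of $d_{\rm S}$, it follows that $d_{\rm S}(\mu_Q,\mu_\pi)\le C\|\pi-Q\|_{\mathcal P}+o(1)$ for every $\pi$. Take $\pi=\hat P$. ∎

**Proof of Proposition 1.** Let $\|A\|_{\rm op}\le1$. Assumption 5 and finite nets of values of $\nabla\ell$ give $\xi\cdot A\xi-\operatorname{Tr}A(\nabla\ell\nabla\ell^\top\otimes I)=o(n)$ in probability. As in Lemma 3, $\|C_Q-V(\nu_Q)\otimes I\|_1=o(n)$.

Next replace $x_i$ by $g_i$ in the terms $W_i\otimes x_ix_i^\top$, one at a time, keeping $W_i$. By Assumption 5 and (5), $T_1$ and $T_2$ change by $o(1)$ in probability, uniformly in $H_-$. By (16), each replacement changes the expected trace of the resolvent by $o(1)$. Hence $d_{\rm S}(\mu_Q,\mu^{\rm G})\to0$, and the comparison of rates follows.

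Finally, couple $W_i$ under $\nu$ and $\nu'$ so that $\mathbb E\|W_i-W_i'\|\le Cd_{\rm BL}(\nu,\nu')$. The nuclear norm bound for $d_{\rm S}$ gives the Lipschitz property. ∎

## Appendix C: The local limit theorem

**Proof of Lemma 5.** For complex numbers $|c_a|\le1$, let $\psi=\sum_ac_a\psi_a$. This is an entire function, with
$$
\nabla\psi=\mathbb E[c_afW_\tau(\xi-\Sigma_a\tau)],\qquad\nabla^2\psi=\mathbb E\big[c_afW_\tau\big((\xi-\Sigma_a\tau)(\xi-\Sigma_a\tau)^\top-\Sigma_a\big)\big].
$$
We have $\|W_\tau\|_{L^2}\le Ce^{C\|\tau\|^2}$. Also $\|\mathbb E[h\xi]\|\le C\|h\|_{L^2}$ for every scalar $h$. Thus $\|\nabla\psi\|$ and $\|\nabla^2\psi\|_{\rm op}$ are at most $Cb\,e^{C\|\tau\|^2}$.

The second bound, applied row by row, controls the terms of $\nabla^2\psi$ containing $\Sigma_a\tau$ in Frobenius norm. The term containing $\xi\xi^\top-\Sigma_a$ is controlled by (6) and duality. Therefore
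$$
\|\nabla^2\psi(\tau)\|\le o(\sqrt n)\,e^{C\|\tau\|^2}.
$$

Fix $L$, and let $\gamma\in\mathbb C^p$ have independent $\mathcal N(0,L/n)$ real and imaginary coordinates. The mean value property of entire functions gives $\mathbb E\nabla\psi(\tau+\gamma)=\nabla\psi(\tau)$. By the Gaussian Poincaré inequality, uniformly over $\|\tau\|\le M$,
$$
\mathbb E\|\nabla\psi(\tau+\gamma)-\nabla\psi(\tau)\|^2\le\frac{2L}n\,\mathbb E\|\nabla^2\psi(\tau+\gamma)\|^2=o(1).
$$

Suppose that $\|\tau_j\|\le M$ and that $\nabla\psi(\tau_1),\dots,\nabla\psi(\tau_N)$ are pairwise more than $2\zeta$ apart. The sets $\mathcal E_j=\{\tau:\|\nabla\psi(\tau)-\nabla\psi(\tau_j)\|\le\zeta\}$ are disjoint. For large $n$, Cauchy–Schwarz gives
$$
\tfrac14\le\mathbb P(\tau_j+\gamma\in\mathcal E_j)^2\le e^{nM^2/L}\,\mathbb P(\gamma\in\mathcal E_j).
$$
Summing over $j$ gives $N\le4e^{nM^2/L}$. Since $L$ and $\zeta$ are arbitrary, the image of the ball under $\nabla\psi$ has an $o(1)$-net of size $e^{o(n)}$, uniformly in $(c_a)$.

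The coefficients $(c_a)$ have a $1/n$-net of size $e^{o(n)}$, so a single net of size $e^{o(n)}$ serves for all of them. Let $\mathcal U$ consist of twice the real and imaginary parts of its elements. Given $\tau,\tau'$, choose $(c_a)$ so that $\psi(\tau)-\psi(\tau')=\sum_a|\psi_a(\tau)-\psi_a(\tau')|$, and integrate $\nabla\psi$ along the segment between them. ∎

**Proof of Lemma 6.** Put $s=\delta^2\sigma^2$ and $\Gamma=\Sigma_Q+s$. Add an independent $\mathcal N(0,sI/n)$ vector to $\bar\xi$. With probability at least $1/2$, this vector has norm at most $C\delta\sigma$. By Lemma 3, it therefore suffices to bound the density of the sum by $e^{o(n)}\det(2\pi\Gamma/n)^{-1/2}$.

Let $\varphi_a(\tau)=\mathbb E_Q[e^{i\tau\cdot\xi}\mid a]$. By Fourier inversion, the density is at most
$$
\Big(\frac n{2\pi}\Big)^p\int\prod_a|\varphi_a(\tau)|^{nQ(a)}\,e^{-ns\|\tau\|^2/2}\,d\tau .
$$
For a large constant $M$, the region $\|\tau\|>M$ is negligible because $|\varphi_a|\le1$. Fix $\vartheta>0$ and put
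$$
F(\tau)=\sum_aQ(a)\log\big(|\varphi_a(\tau)|e^{\tau\cdot\Sigma_a\tau/2}+\vartheta\big)\le\tfrac12\tau\cdot\Gamma\tau+\vartheta. \tag{17}
$$
The rest of the integral is at most $\det(2\pi\Gamma/n)^{-1/2}\,\mathbb E[e^{nF(G)}\mathbf 1_{\|G\|\le M}]$, where $G\sim\mathcal N(0,\Gamma^{-1}/n)$.

Let $f=dQ/dP$. Then $Q(a)|\varphi_a(\tau)|e^{\tau\cdot\Sigma_a\tau/2}=|\mathbb E[\mathbf 1_afW_{i\tau}]|$. By (5), $Q(f>b)=O(1/\log b)$, and $W_{i\tau}$ is bounded for $\|\tau\|\le2M$. Apply Lemma 5 to $f\mathbf 1_{f\le b}$ with $b$ large. This gives
$$
|F(\tau)-F(\tau')|\le\vartheta^{-1}\|\tau-\tau'\|_*+\vartheta+o(1)\qquad\text{for }\|\tau\|,\|\tau'\|\le2M. \tag{18}
$$

Talagrand's inequality [Tal96] states that any random vector $\tau$ can be coupled with $G$ so that $\frac n2\mathbb E(\tau-G)\cdot\Gamma(\tau-G)$ is at most the divergence of its law from that of $G$. With the Gibbs variational principle, this gives
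$$
\frac1n\log\mathbb E\big[e^{nF(G)}\mathbf 1_{\|G\|\le M}\big]\le\mathbb E\sup_{\|\tau\|\le M}\Big\{F(\tau)-\tfrac12(\tau-G)\cdot\Gamma(\tau-G)\Big\}.
$$
When $\|G\|\le M$, apply (18) with $\tau'=\tau-G$, and then (17) at $\tau'$. The supremum is then at most $\vartheta^{-1}\|G\|_*+2\vartheta+o(1)$. The event $\|G\|>M$ has probability $o(1)$, and on it the supremum is bounded above by a constant. Since $\mathbb E\|G\|_*\to0$ and $\vartheta$ is arbitrary, the lemma follows. ∎

**Proof of Lemma 7.** We tilt the samples sequentially, so that their partial sums imitate a Brownian bridge.

Let $f=dQ/dP$. Condition $Q$ on $\{f\le b\}$ for a large constant $b$. By (4) and (5), this changes $\mathbb E_Q\xi$, $\Sigma_Q$ and the cell masses arbitrarily little, and increases the divergence arbitrarily little. We may therefore assume $f\le b$, provided we reach the smaller radius $\sigma(1-\sigma)+o(1)$ with $\|\hat P-Q\|_{\mathcal P}=o(1)$.

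Put $m=\mathbb E_Q\xi$ and $s=(n/p)\sigma^2(1-\sigma)^2$. Choose a constant $M$ with $M^2\ge2p/(ns)$.

*One step.* For real $\|\tau\|\le M$, let $Q_\tau=W_\tau Q/\psi(\tau)$, where $\psi=\sum_a\psi_a$. By Jensen's inequality $\psi$ is bounded below. So $dQ_\tau/dP$ is bounded in $L^2$, and $\xi$ is uniformly sub-Gaussian under $Q_\tau$.

Apply Lemma 5 with radius $M+1$ to both $f$ and $f\log f$. Let $\|\cdot\|_*$ be the seminorm defined by the two resulting sets together with the vector $m$. We claim that, if $\|\tau\|_*\to0$,
$$
\|Q_\tau-Q\|_{\mathcal P}\to0,\qquad\|\mathbb E_{Q_\tau}\xi-m-\Sigma_Q\tau\|\to0,\qquad\mathrm{KL}(Q_\tau\|P)-\mathrm{KL}(Q\|P)-\tfrac12\tau\cdot\Sigma_Q\tau\to0. \tag{19}
$$
The first limit, and $\psi(\tau)\to1$, are immediate from Lemma 5.

For the second, the function $u\mapsto\psi(\tau+u)-\psi(u)$ tends to zero uniformly on the unit ball, and its Hessian is bounded in operator norm. So its gradient at zero, $\nabla\psi(\tau)-m$, tends to zero. Now use $\psi(\tau)\mathbb E_{Q_\tau}\xi=\nabla\psi(\tau)+\sum_a\psi_a(\tau)\Sigma_a\tau$.

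The third follows from the first two, from Lemma 5 for $f\log f$, and from
$$\mathrm{KL}(Q_\tau\|P)=\mathbb E_{Q_\tau}\big[\log f+\tau\cdot\xi-\tfrac12\tau\cdot\Sigma_a\tau\big]-\log\psi(\tau).$$
All three quantities in (19) are bounded on $\|\tau\|\le M$.

*The process.* Put $\Gamma_j=s+(1-j/n)\Sigma_Q$ and $\tau_0=0$. Draw $Z_j$ from $Q_{\tau_{j-1}}$ if $\|\tau_{j-1}\|\le M$, and from $Q$ otherwise. Let $\xi_j^\circ$ be $\xi_j$ minus its conditional mean, and set
$$\tau_j=\tau_{j-1}-n^{-1}\Gamma_j^{-1}\xi_j^\circ .$$
This martingale is sub-Gaussian with variance proxy $O(1/n)$, so $\max_j\mathbb E\|\tau_j\|_*\to0$. By (19) and Lemma 3, the conditional second moment matrix of $\xi_j$ is within $o(n)$ of $\Sigma_Q$ in expected nuclear norm.

Let $A$ be $I$ or $\Sigma_Q$. The increments of $\tau_j\cdot A\tau_j$ have $L^2$ norm $O(1/n)$, so this process is within $O(n^{-1/2})$ of its compensator. With errors in $L^1$, uniformly in $j$, we obtain
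$$
\tau_j\cdot A\tau_j\le\frac1{n^2}\sum_{i\le j}\operatorname{Tr}(A\Gamma_i^{-2}\Sigma_Q)+o(1)=\frac1n\operatorname{Tr}A(\Gamma_j^{-1}-\Gamma_0^{-1})+o(1). \tag{20}
$$
Taking $A=I$ gives $\|\tau_j\|^2\le p/(ns)+o(1)$. Hence $\max_j\mathbb P(\|\tau_j\|>M)\to0$.

By (19), up to errors that vanish in probability,
$$
\bar\xi-m=\frac1n\sum_j\big(\xi_j^\circ+\Sigma_Q\tau_{j-1}\big)=\frac1n\sum_j\big(I-(1-j/n)\Sigma_Q\Gamma_j^{-1}\big)\xi_j^\circ=-s\tau_n .
$$
Thus $\|\bar\xi-m\|\le\sigma(1-\sigma)+o(1)$ with probability tending to one. The martingale law of large numbers and (19) also give $\|\hat P-Q\|_{\mathcal P}\to0$ in probability.

*The cost.* By the chain rule, (19), and (20) with $A=\Sigma_Q$, the divergence of this process from $P^{\otimes n}$ is at most
$$
n\mathrm{KL}(Q\|P)+\frac12\int_0^1\operatorname{Tr}\Sigma_Q\big((s+t\Sigma_Q)^{-1}-\Gamma_0^{-1}\big)\,dt+o(n).
$$
The integral equals $\log\det(\Gamma_0/s)-p+s\operatorname{Tr}\Gamma_0^{-1}$. By Lemma 3, the last term is at most $Csn+o(n)$.

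The target event has probability tending to one under the process. By (5), its probability under $P^{\otimes n}$ is therefore at least
$$e^{-n\mathrm{KL}(Q\|P)-Csn-o(n)}\,(es)^{p/2}\det\Gamma_0^{-1/2}.$$
Finally $(es)^{p/2}\ge(1-\sigma)^p|\mathsf B_\sigma|(n/2\pi)^{p/2}$, and Lemma 3 compares $\det\Gamma_0$ with $\det(C_Q+\delta)$. ∎
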